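# Rank Tests Are Free, Pivoting Is Not: Tight Sample Complexity for Data-Driven Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for learned sketching matrices are usually proved by counting the predicates on which an algorithm can branch. For rank-$k$ approximation of $n\times d$ matrices with an $m\times n$ sketch having $s$ non-zeros per column, this gave dimension bounds of $\tilde O(nsm)$ (Bartlett, Indyk, and Wagner) and $\tilde O(nsk)$ (Sakaue and Oki). Both exceed the number $ns$ of parameters. We determine which kinds of branching really cost samples.

1. Pivoting does. Learning a sketch for the column-pivoted interpolative or CUR decomposition has minimax sample complexity $\Theta(\varepsilon^{-2}(nsk\log(d/k)+\log(1/\delta)))$. The lower bound holds for every learner. Moreover, the original sketch-and-SVD algorithm has fat shattering dimension $\Theta(nsm)$ once its row-by-row rank test has any positive tolerance.
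2. Exact zero tests do not. We strengthen the Goldberg–Jerrum theorem so that only one side of each zero test is counted.
3. Approximate global maximization does not either. As a consequence, strong rank-revealing column selection is possible with pseudo-dimension $O(ns\log d)$.

## 1 INTRODUCTION

Sketching methods for low-rank approximation (LRA) compress an input $A\in\mathbb R^{n\times d}$ to $SA$, where $S\in\mathbb R^{m\times n}$, and then factorize the small matrix. Two factorizations are standard (Martinsson and Tropp, 2020). The SCW algorithm computes a basis of the row space of $SA$ and approximates $A$ within that space. The sketched interpolative decomposition (ID) runs column-pivoted QR on $SA$ and approximates $A$ by the $k$ columns it selects.

Indyk et al. (2019) proposed to learn $S$ from past inputs, which raises the question of how many inputs are needed. For the SCW loss, Bartlett et al. (2022) placed the fat shattering dimension between $\Omega(ns)$ and $\tilde O(nsm)$. Their factor $m$ comes from a greedy selection of independent rows, which has $2^m$ possible outcomes. Sakaue and Oki (2023) bypassed this selection with a formula for the pseudo-inverse and obtained
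$$O\big(ns(\log m+k\log(d/k)+\log(1/\varepsilon))\big).$$
The remaining term $k\log(d/k)$ comes from another discrete choice, that of $k$ columns out of $d$.

These results leave the role of branching unexplained. Was the first factor removable only because a special formula exists? Can the discrete choices inside a standard matrix factorization force a learner to use far more samples than it has parameters?

### 1.1 Our Contribution

Our main result answers the second question affirmatively. For the sketched ID, the fat shattering dimension is $\Theta(nsk\log(d/k))$, and this quantity determines the sample complexity up to a constant factor (Theorem 4). The lower bound applies even if the learner may output a dense sketch with any number of rows. The proof shows that Gram–Schmidt elimination maintains a real-valued register, from which each pivot can read $\log(d/k)$ bits.

For the first question, we show that no special formula is needed: exact zero tests are cheap in every Goldberg–Jerrum algorithm, however adaptively they are chosen (Theorem 2). Exactness is essential. With any positive tolerance in the greedy row selection, the factor $m$ returns, even for $k=1$ (Theorem 3).

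Finally, the cost of pivoting can be avoided without giving up well-conditioned columns. We give a low-complexity Goldberg–Jerrum algorithm that approximately maximizes over exponentially many polynomials (Theorem 5), and we apply it to volumes.

| Algorithm | Fat shattering dimension at constant scale |
|---|---|
| SCW with exact rank tests | $\tilde O(nsk)$ (Sakaue and Oki, 2023) |
| SCW with a positive drop tolerance | $\Theta(nsm)$ |
| ID with the first independent columns | $O(ns\log d)$ |
| ID or CUR with column or threshold pivoting | $\Theta(nsk\log(d/k))$ |
| ID with near-maximum volume or volume sampling | $O(ns\log d)$ |

Our lower bounds do not apply to SCW with exact rank tests, and we make no claim about the gap for that loss.

### 1.2 Related Work

The closest studies are those of Bartlett et al. (2022) and Sakaue and Oki (2023), which work in the framework of Gupta and Roughgarden (2017). For arbitrary learners, the former gives an $\Omega(ns+1/\varepsilon)$ lower bound for SCW. We know of no earlier generalization analysis for pivoted LRA. In other areas of data-driven algorithm design, Nguyen and Nguyen (2026) study tight bounds for hyperparameter tuning, and Le et al. (2026) prove minimax lower bounds for learning Lagrangian multipliers.

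Bit extraction comes from neural network theory (Bartlett et al., 1998), and Sakaue and Oki suggested trying it for learned sketches. That pivoting can simulate computation goes back to the P-completeness theorem of Vavasis (1989). Here it must decode real parameters, and the decoded bit must matter to every learner.

Theorem 2 uses the generic-path idea from algebraic complexity and the degree counting of Heintz (1983). See also Rónyai et al. (2001) for zero patterns of a fixed family of polynomials. Theorem 5 combines exponential rescaling from streaming algorithms (Andoni, 2017) with derandomization through the VC dimension (Cucker et al., 1995).

## 2 BACKGROUND

We write $[n]=\{1,\dots,n\}$, $A^\dagger$ for the pseudo-inverse, and $A_J$ for the columns of $A$ indexed by $J$. Inputs satisfy $\|A\|_F=1$. Throughout, $1\le s,k\le m<d\le n$, $m\ge2$, and $n\ge12m$. All implied constants are absolute.

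The class $\mathcal S\subseteq\mathbb R^{m\times n}$ of sketches is of one of two kinds.

- **Fixed pattern.** Each column has $s$ allowed positions. We assume that the pattern permits rank $m$, that is, it contains $m$ positions in distinct rows and columns.
- **Changeable pattern.** Each column has at most $s$ non-zeros, in any positions.

### 2.1 Learning Theory

A class $\mathcal L$ of $[0,1]$-valued functions *$\gamma$-fat shatters* $x_1,\dots,x_N$ if there are thresholds $t_1,\dots,t_N$ with the following property. For every $I\subseteq[N]$, some $L\in\mathcal L$ has $L(x_i)>t_i+\gamma$ for $i\in I$ and $L(x_i)<t_i-\gamma$ for $i\notin I$. The largest such $N$ is $\mathrm{fatdim}_\gamma(\mathcal L)$. Requiring only $L(x_i)>t_i\Leftrightarrow i\in I$ defines the pseudo-dimension $\mathrm{pdim}(\mathcal L)\ge\mathrm{fatdim}_\gamma(\mathcal L)$.

A learner receives i.i.d. inputs from an unknown distribution. With probability at least $1-\delta$, it must return a sketch whose expected loss is within $\varepsilon$ of the infimum over $\mathcal S$. The *sample complexity* is the least number of inputs with which some learner does so for every distribution. We use three standard facts.

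- **(F1)** $O(\varepsilon^{-2}(\mathrm{pdim}(\mathcal L)+\log(1/\delta)))$ samples suffice for uniform convergence, and hence for learning (Li et al., 2001).
- **(F2)** Let $\varepsilon,\delta<1/64$. Suppose that, for every distribution on $[D]\times\{0,1\}$, a learner returns with probability $1-\delta$ a classifier whose error is within $\varepsilon$ of the best one. Then it uses $\Omega(\varepsilon^{-2}(D+\log(1/\delta)))$ samples (Anthony and Bartlett, 1999, Theorem 5.2).
- **(F3)** For a set system of VC dimension at most $v$, where $v\ge1$, and any probability measure, some $O(v)$ points meet every set of measure at least $1/10$ (Haussler and Welzl, 1987).

### 2.2 Low-Rank Approximation

**SCW with tolerance $\kappa\ge0$.** Scan the rows of $SA$ in order. Keep a row if its distance from the span of the rows already kept exceeds $\kappa$. If $Z$ consists of the kept rows, the loss is
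$$L^{\rm SCW}_\kappa(S,A)=\|A-[AZ^\dagger Z]_k\|_F^2=1-\|[AZ^\dagger Z]_k\|_F^2,$$
where $[\cdot]_k$ is a best approximation of rank at most $k$. The loss is $1$ if no row is kept. For $\kappa=0$, this is the loss of the two earlier studies, with the row selection used by Bartlett et al. (2022).

**ID with pivot threshold $\tau\in[0,1]$.** Let $Y=SA$ and $J=\emptyset$. Repeat the following $k$ times.

1. Let $r_j$ be the distance of column $j$ of $Y$ from the column span of $Y_J$. We call it the *residual*. Stop if all residuals vanish.
2. Add to $J$ the smallest $j$ with $r_j>0$ and $r_j\ge\tau\max_l r_l$.

The loss is $L^{\rm ID}_\tau(S,A)=\|A-A_JA_J^\dagger A\|_F^2$. The case $\tau=1$ is the usual column-pivoted QR (Businger and Golub, 1965), and $0<\tau<1$ is threshold pivoting. The case $\tau=0$ takes the first independent columns.

The **CUR** variant also selects rows $R$ of $A$, by applying the same rule to $A_J^\top$, and returns $A_JA_J^\dagger AR^\dagger R$ (cf. Voronin and Martinsson, 2017).

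We write $\mathcal L^{\rm SCW}_\kappa$ and $\mathcal L^{\rm ID}_\tau$ for the classes of losses obtained as $S$ ranges over $\mathcal S$.

### 2.3 The Goldberg–Jerrum Framework

A *Goldberg–Jerrum (GJ) algorithm* is a finite tree whose nodes perform an arithmetic operation, a *comparison* $v\ge0$, or a *zero test* $v=0$. It never divides by zero. Its *degree* is the largest numerator or denominator degree among the reduced rational functions it computes. Its *predicate complexity* is the number of distinct rational functions at its branch nodes.

**Theorem 1** (Goldberg and Jerrum, 1995; Bartlett et al., 2022). *Let $\mathcal L=\{L_\rho:\rho\in\mathbb R^\nu\}$. Suppose that for every $x$ and $t$, some GJ algorithm with input $\rho$, degree at most $\Delta$, and predicate complexity at most $p$ decides whether $L_\rho(x)>t$. Then $\mathrm{pdim}(\mathcal L)=O(\nu\log(2p\Delta))$.*

### 2.4 Theorems of Warren and Bézout

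*Warren's theorem* says that $N\ge\nu$ polynomials of degree at most $\Delta$ on $\mathbb R^\nu$ have at most $(8eN\Delta/\nu)^\nu$ sign patterns in $\{-1,0,1\}^N$ (Goldberg and Jerrum, 1995, Corollary 2.1).

*Bézout's inequality* concerns an irreducible variety $V\subseteq\mathbb C^\nu$ and a polynomial $f$ that does not vanish identically on $V$. The irreducible components of $V\cap\{f=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $\deg f\cdot\deg V$ (Heintz, 1983).

## 3 IMPROVED BOUND FOR ZERO TESTS

### 3.1 General Result

A *pruning* of a GJ algorithm is obtained by deleting one of the two subtrees below each zero test. The *pruned complexity* is the maximum, over all prunings, of the number of distinct rational functions at the remaining branch nodes.

The pruned complexity never exceeds the predicate complexity, and it can be exponentially smaller. An algorithm that makes $\ell$ adaptive zero tests and then one comparison has pruned complexity at most $\ell+1$. Its predicate complexity may exceed $2^\ell$.

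**Theorem 2.** *Theorem 1 remains true when $p$ bounds only the pruned complexity. More generally, if $\rho$ ranges over a union of at most $\Lambda^\nu$ coordinate subspaces of dimension $\nu$, then*
$$\mathrm{pdim}(\mathcal L)=O(\nu\log(2\Lambda p\Delta)).$$

The idea is that every unexpected zero imposes a new equation on $\rho$. This can happen only $\nu$ times over the entire sample.

*Proof.* First let $\rho$ range over $\mathbb R^\nu$. Fix $N\ge\nu$ pairs $(x_i,t_i)$, with algorithms $\Gamma_1,\dots,\Gamma_N$. Replace each reduced predicate $v_1/v_2$ by the polynomial $v_1v_2$. It has degree at most $2\Delta$, and it has the same sign whenever the node is reached.

For an irreducible variety $V\subseteq\mathbb C^\nu$, let $\Gamma_i^V$ be the pruning that keeps the "zero" side of a test exactly when its polynomial vanishes identically on $V$. Suppose that the path of a real point $\rho\in V$ leaves $\Gamma_i^V$. It must do so at a test whose polynomial $f$ vanishes at $\rho$ but not identically on $V$.

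We assign a *record* to each $\rho$. Start with $V=\mathbb C^\nu$ and $i=1$, and repeat the following while $i\le N$.

- If the path of $\rho$ stays in $\Gamma_i^V$, increase $i$ by one.
- Otherwise, take the polynomial $f$ at which it leaves. Replace $V$ by an irreducible component of $V\cap\{f=0\}$ containing $\rho$, and append $(i,V)$ to the record.

Each replacement lowers the dimension. A record therefore has the form $(i_1,V_1),\dots,(i_r,V_r)$, with $r\le\nu$ and $i_1\le\dots\le i_r$. There are at most $\binom{N+\nu}{\nu}\le(2eN/\nu)^\nu$ such index sequences.

Fix one of them, and put $V_0=\mathbb C^\nu$. Given $V_{j-1}$, there are at most $p$ choices of $f$. By Bézout's inequality, the possible varieties $V_j$ have total degree at most $2p\Delta\deg V_{j-1}$. By induction, the sum of $\deg V_r$ over all chains is at most $(2p\Delta)^r$. This also bounds the number of chains.

A record specifies, for every $i$, a pruning of $\Gamma_i$ that contains the path of $\rho$. Among points with the same record, the $N$ outputs are thus determined by the signs of at most $Np$ fixed polynomials. By Warren's theorem, the total number of output vectors is at most
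$$(2eN/\nu)^\nu\,(2p\Delta)^\nu\,(16eNp\Delta/\nu)^\nu=(8eNp\Delta/\nu)^{2\nu}.$$

For a union of coordinate subspaces, we sum over the subspaces, as do Sakaue and Oki (2023). Shattering requires $2^N\le\Lambda^\nu(8eNp\Delta/\nu)^{2\nu}$, which gives the claimed bound on $N$. ∎

For sketches, we take $\nu=ns$. We can use $\Lambda=1$ for a fixed pattern and $\Lambda=m$ for changeable patterns.

### 3.2 Applications

The ID with $\tau=0$ can test each column once for dependence on those already selected, using a Gram determinant of degree at most $2k$. For fixed $A$, its loss depends only on $J$. The pruned complexity is therefore at most $d$, and
$$\mathrm{pdim}(\mathcal L_0^{\rm ID})=O(ns\log d).$$

Theorem 2 also handles many pseudo-inverses at once. For a matrix with $m$ rows, Sakaue and Oki (2023, Lemma 1) use at most $m$ zero tests to express the pseudo-inverse as a polynomial matrix divided by a scalar polynomial, both of degree $O(m)$.

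Consider $\ell$ steps of sketch-and-project (Gower and Richtárik, 2015) for a consistent system $Ax=b$:
$$x_0=0,\qquad x_t=x_{t-1}-(S_tA)^\dagger S_t(Ax_{t-1}-b).$$
Let the $m$-row sketches have $\nu$ learned entries in total. Normalize $\|A^\dagger b\|=1$, and use the loss $\|x_\ell-A^\dagger b\|^2$. The degree is $O(\ell m)$ and the pruned complexity is at most $\ell m+1$, so the pseudo-dimension is $O(\nu\log(\ell m))$. A direct use of Theorem 1 gives $O(\nu\ell\log m)$, because the final predicate depends on all $\ell$ ranks.

## 4 TIGHT BOUNDS FOR TOLERANCES AND PIVOTING

### 4.1 A Register Inside Gram–Schmidt Elimination

Both lower bounds store a number as the reciprocal of a squared distance. Selecting a vector adds a prescribed amount to that number.

**Lemma 1.** *Let $U$ be a subspace and $e$ a vector with $\mathrm{dist}^2(e,U)=1/z$. Let $u$ be a unit vector orthogonal to $U$ and $e$, and let $y=u+\sqrt w\,e$ with $w\ge0$. Then*
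$$\mathrm{dist}^2(y,U)=1+\frac wz,\qquad \mathrm{dist}^2(e,U+\mathbb Ry)=\frac1{z+w}.$$

*Proof.* Let $g$ be the component of $e$ orthogonal to $U$. The corresponding component of $y$ is $u+\sqrt w\,g$, and $u\perp g$. This proves the first identity. The second squared distance is $\|g\|^2-w\|g\|^4/(1+w\|g\|^2)=1/(z+w)$. ∎

For the lower bounds, it suffices to treat a fixed pattern, since the changeable class contains every fixed-pattern class. We divide the columns of the sketch into three groups.

- The $m$ *control columns* are the standard basis vectors of $\mathbb R^m$. Our assumption on the pattern allows this.
- A few *silent columns* are zero, so the corresponding rows of $A$ do not affect $SA$.
- The remaining *data columns* store $Q$ bits at each of a set of allowed *data positions*. Their other entries are zero.

The bits $\sigma_{ij1},\dots,\sigma_{ijQ}$ at position $(i,j)$ are encoded by
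$$\xi_{ij}=\sum_{q=1}^Q\sigma_{ijq}2^{-q}+2^{-Q-1}\in(0,1).\tag{1}$$
To read bit $q$, we make the algorithm change all earlier bits to $1$. The resulting number is below $1-2^{-q}$ if $\sigma_{ijq}=0$ and above it otherwise. In both cases, its distance from $1-2^{-q}$ is at least $2^{-Q-1}$.

### 4.2 Result on the SCW Algorithm

**Theorem 3.** *Let $\kappa>0$ and $0<\gamma\le1/3$. For a fixed pattern, assume that at least a quarter of the allowed positions lie in the first $\lceil m/2\rceil$ rows. Then, for every $k\le m$, both $\mathrm{fatdim}_\gamma(\mathcal L^{\rm SCW}_\kappa)$ and $\mathrm{pdim}(\mathcal L^{\rm SCW}_\kappa)$ are $\Theta(nsm)$.*

*Proof.* **Upper bound.** Squared distances are ratios of Gram determinants, so the scan uses at most $m2^m$ predicates of degree $O(m)$.

Fix a set of $r\ge1$ kept rows, and let $k'=\min\{k,r\}$. One minus the loss is the sum of the $k'$ largest eigenvalues of $H=(ZZ^\top)^{-1}ZA^\top AZ^\top$, which has real spectrum. Let $H'$ be the $k'$-th additive compound of $H$. Its order is $\binom r{k'}\le2^m$, its entries are linear in $H$, and its eigenvalues are the sums of $k'$ eigenvalues of $H$.

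The loss exceeds $t$ exactly when all eigenvalues of $(1-t)I-H'$ are positive. Since they are real, this holds exactly when all coefficients of $\det(\lambda I+(1-t)I-H')$ are positive. Hence $\Delta,p=2^{O(m)}$, and Theorem 2 gives $O(nsm)$.

**Lower bound.** Let $m_0=\lceil m/2\rceil$ and $Q=m-m_0$. Reserve one silent column. Take as data positions all allowed positions of data columns in the first $m_0$ rows. There are at least $ns/4-(m+1)s\ge ns/8$ of them. Let $S_\sigma$ have entry $2\sqrt{\xi_{ij}}$ at each data position.

Fix a data position $(i,j)$ and $q\in[Q]$. Choose orthonormal row vectors $e_0,\dots,e_m\in\mathbb R^d$, and choose $K\ge2$ with $4m/K^2<2^{-Q-1}$. Put $w_u=2^{-u}$ for $u<q$ and $w_q=1/8$. Define $\alpha_u>0$ by
$$\alpha_u^{-2}=1+\frac{w_u}{2-2^{-u}}.$$

Let $B\in\mathbb R^{n\times d}$ have row $j$ equal to $e_0$. Its row corresponding to the $l$-th control column is

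- $2e_i$ if $l=i$;
- $Ke_l$ if $l\le m_0$ and $l\ne i$;
- $\alpha_u(e_l+\sqrt{w_u}\,e_0)$ if $l=m_0+u$ with $1\le u\le q$.

All other rows of $B$ are zero.

Scan $S_\sigma B$ with tolerance $1$. Write $1/(1+\omega)$ for the squared distance of $e_0$ from the span of the kept rows. The first $m_0$ rows have distance at least $2$ from their predecessors' span, so they are kept. By Lemma 1, we then have $0\le\omega-\xi_{ij}\le4m/K^2<2^{-Q-1}$.

Again by Lemma 1, row $m_0+u$ is kept exactly when $\omega<1-2^{-u}$, and keeping it adds $w_u$ to $\omega$. By induction on $u$, this row is kept exactly when $\sigma_{iju}=0$, and for $u<q$ this changes bit $u$ to $1$. In particular, row $m_0+q$ is kept exactly when $\sigma_{ijq}=0$.

For small $\zeta>0$, form $A_{ijq}$ from $\zeta B$ by setting its silent row to $\sqrt{1-\zeta^2\|B\|_F^2}\;e_{m_0+q}$. This matrix has unit norm. The sketch $(\kappa/\zeta)S_\sigma$, with tolerance $\kappa$, keeps the same rows as above.

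If $\sigma_{ijq}=0$, some kept row has squared cosine $8/9$ with $e_{m_0+q}$. The loss is then at most $1/9+o(1)$ as $\zeta\to0$. If $\sigma_{ijq}=1$, all kept rows are orthogonal to $e_{m_0+q}$, and the loss is $1-o(1)$. For sufficiently small $\zeta$, the $\Omega(nsm)$ matrices $A_{ijq}$ are therefore $1/3$-fat shattered, with thresholds $1/2$. ∎

### 4.3 Result on Pivoted Decompositions

We now state the main theorem.

**Theorem 4.** *Let $k\ge8$, $d\ge4k$, and $0<\tau\le1$. For fixed or changeable patterns, the following hold.*

1. *For $0<\gamma\le1/20$, both $\mathrm{fatdim}_\gamma(\mathcal L_\tau^{\rm ID})$ and $\mathrm{pdim}(\mathcal L_\tau^{\rm ID})$ are $\Theta(nsk\log(d/k))$.*
2. *For $\varepsilon$ and $\delta$ below an absolute constant, the sample complexity is*
$$\Theta\!\left(\frac{nsk\log(d/k)+\log(1/\delta)}{\varepsilon^2}\right).$$
*The lower bound holds even if the learner may return any real matrix with $n$ columns.*

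*Both statements also hold for CUR.*

Let $T=\lfloor k/4\rfloor$. We first show that the pivots can read any stored bit and repeat it $T$ times.

**Lemma 2.** *Under the assumptions of Theorem 4, there are an integer $D=\Omega(nsk\log(d/k))$, sketches $S_\sigma\in\mathcal S$ for $\sigma\in\{0,1\}^D$, and matrices $B_a$ for $a\in[D]$, with the following properties.*

- *The sketches vanish on a common set of $2k$ columns.*
- *Each $B_a$ has $n$ rows and at most $d/2$ columns. Its columns form $k$ consecutive groups, called stages. Among them are $T$ output stages, each with two columns labeled $0$ and $1$.*
- *On $S_\sigma B_a$, pivoting selects one column from each stage. In every output stage, it selects the column labeled $\sigma_a$.*

*Proof.* **The sketches.** Reserve $2k$ silent columns, which leaves at least $n/2$ data columns. Call the $2T$ rows with the fewest allowed positions in data columns the *work rows*. Permuting the rows of a sketch does not affect pivoting, so we may assume that these are rows $1,\dots,2T$.

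The data positions are the allowed positions of data columns outside the work rows. Since $2T\le m/2$, there are at least $ns/4$ of them. Let $h=\lfloor\log_2(d/k)\rfloor$ and $Q=(T-1)h$. The indices $a$ are the triples $(i,j,q)$, where $(i,j)$ is a data position and $q\in[Q]$. Their number $D$ is as claimed.

Let $0<\eta<1/m$ be small. With $\xi_{ij}$ as in (1), define the entries of the data column $x_j$ by
$$\pi_{ij}=\frac{\eta\xi_{ij}}{1+\eta\xi_{ij}},\qquad x_{ij}=\sqrt{\frac{\pi_{ij}}{1-\sum_l\pi_{lj}}},$$
where the sum runs over the data positions in column $j$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Since $x_{ij}^2/(1+\|x_j\|^2)=\pi_{ij}$, we have
$$\mathrm{dist}^2\big(e_i,\mathbb R(e_1+x_j)\big)=\frac1{1+\eta\xi_{ij}}.\tag{2}$$

**The stages.** Fix $a=(i,j,q)$. We prescribe the columns of $S_\sigma B_a$ as follows.

- Stage $1$ has the single column $2^{-1}(e_1+x_j)$.
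- For $2\le t\le2T$, stage $t$ has the columns $2^{-t}\alpha_c(e_t+\sqrt{\eta w_c}\,e_i)$, in the order $c=0,\dots,b$.
- For $2T<t\le k$, stage $t$ has the single column $2^{-t}e_t$.

The numbers $b$, $w_c$, and $\alpha_c$ will depend on the stage and on $a$, but not on $\sigma$. Every prescribed column is a fixed linear combination of the control columns and $x_j$. A single matrix $B_a$ therefore produces them for all $\sigma$.

We will have $\alpha_b=1$, and each $\alpha_c$ will tend to $\tau$ or $1$ as $\eta\to0$. Suppose that the first $t-1$ pivots came from stages $1,\dots,t-1$, respectively. Their span tends to $\mathrm{span}(e_1,\dots,e_{t-1})$. Thus the residuals in earlier stages tend to $0$, the largest residual in stage $t$ tends to $2^{-t}$, and those in later stages are at most $2^{-t-1}+o(1)$.

For small $\eta$, both the maximum residual and the next pivot consequently lie in stage $t$. There are finitely many choices of $a$, $\sigma$, and earlier pivots, so one $\eta$ works for all of them.

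**The choice within a stage.** Before a stage $t\in\{2,\dots,2T\}$, write $1/(1+\eta\omega)$ for the squared distance of $e_i$ from the selected span. By (2), initially $\omega=\xi_{ij}$. The vector $e_t$ is orthogonal to that span and to $e_i$. By Lemma 1, column $c$ has squared residual $4^{-t}R_c(\omega)$, where
$$R_c(\omega)=\alpha_c^2\,\frac{1+\eta\omega+\eta w_c}{1+\eta\omega}.$$
Selecting it replaces $\omega$ by $\omega+w_c$.

Let increments $w_0>\dots>w_b\ge0$ and thresholds $0\le\theta_1<\dots<\theta_b$ be given. We choose the $\alpha_c>0$ so that, whenever $\omega$ is not a threshold,
$$\text{the selected index }c\text{ equals the number of thresholds below }\omega.\tag{3}$$
Observe that $R_c/R_{c'}$ is strictly decreasing in $\omega\ge0$ for $c<c'$. Set $\alpha_b=1$.

- If $\tau=1$, impose $R_c(\theta_{c+1})=R_{c+1}(\theta_{c+1})$ for $c<b$. Then $\alpha_c\to1$. Moreover, $R_c(\omega)>R_{c+1}(\omega)$ exactly when $\omega<\theta_{c+1}$. This gives (3).
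- If $\tau<1$, impose $R_c(\theta_{c+1})=\tau^2R_b(\theta_{c+1})$ for $c<b$. Then $\alpha_c\to\tau$, so $R_b$ is the largest value for small $\eta$. Column $c<b$ passes the pivot test exactly when $\omega\le\theta_{c+1}$. Taking the first such column, or column $b$ if there is none, gives (3).

**Reading the bit.** Split the first $q-1$ bit positions into $T-1$ consecutive blocks, each of length between $0$ and $h$. Assign them to stages $2,\dots,T$. For the block of positions $u+1,\dots,u+h'$, take
$$b=2^{h'}-1,\qquad\theta_c=1-2^{-u}+c\,2^{-u-h'},\qquad w_c=(b-c)\,2^{-u-h'}.$$
Inductively, the first $u$ bits of $\omega$ are $1$ and its remaining bits are those of $\xi_{ij}$. The last term in (1) ensures that $\omega$ is not a threshold. By (3), the selected $c$ is the integer written in the block. Adding $w_c$ changes the bits of this block to $1$ and leaves the other bits unchanged.

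Stages $T+1,\dots,2T$ are the output stages. For these, take
$$b=1,\qquad\theta_1=1-2^{-q},\qquad w_0=2^{-Q-1}/k,\qquad w_1=0.$$
Together they change $\omega$ by less than $2^{-Q-1}$. It therefore stays on the same side of $\theta_1$, and each of these stages selects $c=\sigma_{ijq}$. ∎

Shattering alone would not give a lower bound for learning, since one sketch might do well on all shattered inputs. We therefore build pairs of inputs on which every sketch makes the same selection, but for which the best selections differ.

*Proof of Theorem 4.* **Upper bounds.** For $K\subseteq[d]$, put $f_K=\det(Y_K^\top Y_K)$. If $J$ is the current selection and $j\notin J$, then $r_j^2=f_{J\cup\{j\}}/f_J$. The algorithm thus needs only the signs of
$$f_{J\cup\{j\}}\quad\text{and}\quad f_{J\cup\{j\}}-\tau^2f_{J\cup\{l\}},\qquad |J|<k,\quad j,l\notin J.$$
These are at most $2d^2(ed/k)^k$ polynomials of degree at most $2k$ in $S$. For fixed $A$, both the ID loss and the CUR loss depend only on the final $J$. Since $\log m\le\log d\le k\log(ed/k)$, Theorem 2 and (F1) give the upper bounds.

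**Pairs of inputs.** Fix $a\in[D]$. We define a matrix $C_a$ of the same size as $B_a$, supported on the rows corresponding to silent columns. It uses $k+T$ distinct coordinate vectors from those rows.

- Each non-output stage receives one coordinate vector $v$. If the stage has $r$ columns, all of them equal $\sqrt{3/(2r)}\,v$.
- Each output stage receives two coordinate vectors, which are its columns $0$ and $1$.

Let $P$ be the orthogonal projector onto the vectors of the non-output stages. For $z\in\{0,1\}$, let $P_z$ be the projector onto the output vectors labeled $z$. Their ranks are $k-T$ and $T$, respectively.

For small $\zeta>0$, form $A_a^z$ from $C_a+\zeta B_a$ as follows. Append a second copy of each output column labeled $z$, pad with zero columns to width $d$, and normalize. As $\zeta\to0$,
$$A_a^z(A_a^z)^\top\longrightarrow\frac{\tfrac32P+P_0+P_1+P_z}{W},\qquad W=\tfrac32(k+T).\tag{4}$$

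Let $S$ be any matrix with $n$ columns. An appended copy is never selected, because its original has the same residual and a smaller index. Pivoting is also invariant under scaling the input. Hence $S$ selects the same indices on $A_a^0$ and $A_a^1$, and the selected columns have the same span. Let $\Pi$ be the projector onto this span.

Write
$$g_a^z(S)=1-L_\tau^{\rm ID}(S,A_a^z)=\mathrm{tr}\big(\Pi A_a^z(A_a^z)^\top\big),\qquad\gamma_0=T/W.$$
Since $T\ge2$ and $k\le4T+3$, we have $\gamma_0>1/10$. The two limits in (4) have sum $3(P+P_0+P_1)/W$ and difference $(P_1-P_0)/W$. As $\Pi$ has rank at most $k$,
$$g_a^0(S)+g_a^1(S)\le\frac{3k}W+o(1),\qquad|g_a^1(S)-g_a^0(S)|\le\gamma_0+o(1).\tag{5}$$
The error terms are uniform in $S$ and $a$.

On the other hand, $S_\sigma C_a=0$, so Lemma 2 describes the selection made by $S_\sigma$. The selected columns tend to linearly independent vectors, and $\Pi\to P+P_{\sigma_a}$. Therefore
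$$g_a^{\sigma_a}(S_\sigma)\to\frac{3k}{2W}+\frac{\gamma_0}2,\qquad g_a^{1-\sigma_a}(S_\sigma)\to\frac{3k}{2W}-\frac{\gamma_0}2.\tag{6}$$
For small $\zeta$, the matrices $A_1^1,\dots,A_D^1$ are thus $1/20$-fat shattered. This proves the first statement.

**Arbitrary learners.** Take any distribution of $(a,z)\in[D]\times\{0,1\}$, and give the learner $A_a^z$ in place of each example. Let
$$\beta_a=\Pr(z=1\mid a)-\Pr(z=0\mid a).$$
Let $\sigma$ be the optimal classifier, with $\sigma_a=1$ exactly when $\beta_a>0$. From the returned sketch $S$, define a classifier by setting $\hat\sigma_a=1$ exactly when $g_a^1(S)>g_a^0(S)$.

Conditionally on $a$, one minus the expected loss is
$$\tfrac12(g_a^0+g_a^1)+\tfrac12\beta_a(g_a^1-g_a^0).$$
By (5) and (6), the sketch $S_\sigma$ maximizes both terms up to $o(1)$. If $\hat\sigma_a\ne\sigma_a$, the second term is nonpositive for $S$. Hence
$$\mathbb E\,L^{\rm ID}_\tau(S,A_a^z)-\mathbb E\,L^{\rm ID}_\tau(S_\sigma,A_a^z)\ge\frac{\gamma_0}2\,\mathbb E\big[|\beta_a|\mathbf 1\{\hat\sigma_a\ne\sigma_a\}\big]-o(1).\tag{7}$$
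The expectation on the right is the excess classification error of $\hat\sigma$.

Choose $\zeta$, independently of the distribution, so that the error term is at most $\varepsilon$. A learner with excess loss at most $\varepsilon$ then yields a classifier with excess error at most $40\varepsilon$. Fact (F2) proves the second statement.

**CUR.** For the sketch $S_\sigma$, exactly $k$ rows of the selected column matrix tend to nonzero vectors, and these limits are orthogonal. Pivoting selects those rows for small $\zeta$. Thus $R$ tends to a matrix of rank $k$ whose row space contains that of $\lim\Pi A_a^z$. The CUR and ID outputs consequently have the same limit, and (6) holds for CUR as well.

For every sketch, the CUR loss is at least the ID loss, because the CUR output has its columns in the span of $A_J$. Hence (7) also holds for CUR. ∎

## 5 COLUMN SELECTION WITH LOW COMPLEXITY

Pivoting is used to obtain well-conditioned columns, which the rule with $\tau=0$ does not guarantee. This section shows that such columns can be selected without the extra factor $k$.

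### 5.1 General Result

Comparing all pairs among $M$ polynomials uses about $M^2$ predicates. If a small relative error is allowed, the dependence on $M$ becomes nearly logarithmic.

**Theorem 5.** *Let $f_1,\dots,f_M$, with $M\ge2$, be nonnegative polynomials of degree at most $\Delta$ on $\mathbb R^\nu$, and let $0<\alpha\le1$. There is a GJ algorithm that, for every $\rho$, returns an index $j$ with*
$$(1+\alpha)f_j(\rho)\ge\max_l f_l(\rho).$$
*Its degree is at most $\Delta'=O(\alpha^{-1}\Delta\log M)$, and its predicate complexity is $O(\nu\log(2\Delta')\log M)$.*

*Proof.* Let $K=(200M)^4$ and $q=\lceil\log_{1+\alpha}K\rceil$. Call a positive vector $w\in\mathbb R^M$ *balanced* if the ratios of its entries are at most $K$. Put $X_j=w_jf_j(\rho)^q$, and say that $w$ *isolates* $\rho$ if
$$2\sum_jX_j^2>\Big(\sum_jX_j\Big)^2.\tag{8}$$

In that case, some $X_j$ exceeds half the total. Each binary digit of its index is found by comparing the sum over indices having that digit $1$ with the sum over the others. If $w$ is balanced, then $f_j^q\ge f_l^q/K$ for all $l$, so $j$ is a valid answer.

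Fix $\rho$ at which some $f_j$ is positive. Draw $w_j=E_j^{-2}$, where the $E_j$ are independent exponential variables of mean $1$. With probability at least $0.99$, all $E_j$ lie in $[1/(200M),200M]$, and then $w$ is balanced.

Discard the indices with $f_j(\rho)=0$. Let $\lambda_j$ be proportional to $f_j(\rho)^{q/2}$, with sum $1$. The variables $U_j=E_j/\lambda_j$ are exponential with rates $\lambda_j$, and $X_j$ is proportional to $U_j^{-2}$. Their minimum $t$ is exponential with rate $1$.

Given $t$ and the minimizing index, every other $U_j$ has density at most $\lambda_j$ on $(t,\infty)$. The sum of the other $U_j^{-2}$ therefore has expectation at most $1/t$. By Markov's inequality, it is at most $t^{-2}/3$ with probability at least $1-3t$. This event implies (8), since $(4/3)^2<2$. Thus (8) has probability at least
$$\int_0^{1/3}(1-3t)e^{-t}\,dt\ge\frac{e^{-1/3}}6>0.11.$$
Its probability conditional on $w$ being balanced is therefore at least $1/10$.

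Condition (8) is one polynomial inequality of degree at most $2q\Delta$ in $\rho$. By Theorem 1, the sets $\{w:w\text{ isolates }\rho\}$ form a system of VC dimension $O(\nu\log(2q\Delta))$. By (F3), there is a list of $O(\nu\log(2q\Delta))$ balanced vectors such that every $\rho$ with some $f_j(\rho)>0$ is isolated by a member of the list.

The algorithm finds the first such member and decodes the index. If there is none, all $f_j(\rho)$ vanish, and it returns $1$. Each member contributes at most $1+\lceil\log_2M\rceil$ predicates. ∎

### 5.2 Result on Learning-Based LRA

**Proposition 1.** *There is a deterministic rule that selects from each $Y\in\mathbb R^{m\times d}$ a set $J$ of $k$ columns for which $\det(Y_J^\top Y_J)$ is at least half the maximum. When it is applied to $Y=SA$, every loss depending only on $A$ and $J$ gives a class of pseudo-dimension $O(ns\log d)$.*

*The same bound holds for the expected loss under volume sampling, which draws $J$ of size $\min\{k,\mathrm{rank}\,Y\}$ with probability proportional to $\det(Y_J^\top Y_J)$.*

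*Proof.* Apply Theorem 5, with $\alpha=1$, to the $\binom dk$ polynomials $f_J=\det(Y_J^\top Y_J)$ in the $md$ entries of $Y$. The degree and predicate complexity are $d^{O(1)}$. Substituting $Y=SA$ increases neither, so Theorem 2 applies.

For volume sampling, at most $k$ zero tests of the sums $\sum_{|J|=r}f_J$ determine the sample size $r$. Let $\ell_J$ be the loss of $J$ on the fixed input $A$. The expected loss exceeds $t$ exactly when $\sum_{|J|=r}(\ell_J-t)f_J>0$. The degree is at most $2k$ and the pruned complexity is at most $k+1$, so Theorem 2 applies again. ∎

When $\mathrm{rank}\,Y\ge k$, no exchange of columns increases the volume of the deterministic selection by a factor greater than $\sqrt2$. This is the condition under which Gu and Eisenstat (1996) obtain a strong rank-revealing QR factorization. We do not claim that the deterministic rule is computationally efficient. Volume sampling runs in polynomial time (Deshpande and Rademacher, 2010).

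## 6 CONCLUSION AND DISCUSSION

The sample complexity of learning a sketch depends on how the sketch is factorized. For pivoted ID and CUR, it exceeds what the parameter count suggests by a factor of $\Theta(k\log(d/k))$, whatever learning method is used. A drop tolerance similarly raises the dimension of the SCW loss to $\Theta(nsm)$. Exact zero tests and approximate volume maximization contribute only logarithmic factors.

Like the earlier bounds, ours concern real-valued parameters. The hard instances have near ties, and high precision is unavoidable, since sketches with a fixed pattern and $b$-bit entries have pseudo-dimension at most $nsb$. It would be useful to know how the sample complexity decreases when each pivot wins by a prescribed margin. Randomly pivoted QR is another open case: it is sequential like greedy pivoting, but its probabilities vary smoothly like those of volume sampling.

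## References

- A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- P. Bartlett, P. Indyk, and T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022. arXiv:2206.07886.
- P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- P. Businger and G. Golub. Linear least squares solutions by Householder transformations. *Numerische Mathematik*, 1965.
- F. Cucker, M. Karpinski, P. Koiran, T. Lickteig, and K. Werther. On real Turing machines that toss coins. *STOC*, 1995.
- A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
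- R. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
- M. Gu and S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.
- R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.
- P. Indyk, A. Vakilian, and Y. Yuan. Learning-based low-rank approximations. *NeurIPS*, 2019.
- T. Q. Le, A. T. Nguyen, and V. A. Nguyen. Provably data-driven Lagrangian relaxation for mixed integer linear programming. arXiv:2605.19052, 2026.
- Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.
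- P.-G. Martinsson and J. Tropp. Randomized numerical linear algebra: Foundations and algorithms. *Acta Numerica*, 2020.
- A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
- L. Rónyai, L. Babai, and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 2001.
- S. Sakaue and T. Oki. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. *AISTATS*, 2023. arXiv:2209.08281.
- S. Vavasis. Gaussian elimination with pivoting is P-complete. *SIAM J. Discrete Math.*, 1989.
- S. Voronin and P.-G. Martinsson. Efficient algorithms for CUR and interpolative matrix decompositions. *Adv. Comput. Math.*, 2017.
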